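# The Minimax Regret of Prior-Free Forecast Aggregation with Many Outcomes

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how well the forecasts of $n$ conditionally independent Bayesian experts can be pooled when their common prior is unknown. Arieli, Babichenko and Smorodinsky introduced this problem for two outcomes, where two experts can be aggregated with very small regret. We treat an arbitrary number $K$ of outcomes. Under logarithmic loss, we prove that the minimax regret is

$$\Big(1-\frac1n\Big)\log K-\log\Big(1+\frac{\log K}{n}\Big)+O(1),$$

uniformly in $n,K\ge2$. This value is attained by a parameter-free rule that mixes the linear pool with pairwise logarithmic pools. No linear or logarithmic pool with fixed weights attains it. Under bounded losses, the regret tends to that of uniform guessing as $K$ grows. Its distance from one is $K^{-1+\Theta(1/n)}$ for the Brier loss and $K^{-1+\Theta(1/\sqrt n)}$ for the zero–one loss. For two experts and the zero–one loss, the distance is $\Theta(K^{-1/4})$.

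## 1 Introduction

Picture a system that must identify a spoken word with the help of two models. One hears the audio and the other watches the speaker's lips. Each returns a distribution over the vocabulary. Suppose that both models are exactly Bayesian, and that their inputs are independent given the word. The correct way to combine them is then known: multiply the two distributions, divide by the prior, and normalize (Bordley, 1982; Kittler et al., 1998).

The system, however, sees only the two distributions. A word may be likely under both because it is common, or because it is rare and two separate pieces of evidence point to it. These explanations call for very different forecasts, and it is the prior that separates them. How much must be lost when the prior is missing?

Arieli et al. (2018) formalized this question as *robust forecast aggregation*. An aggregator is compared with the Bayesian posterior, in the worst case over the prior and the signal distributions. They and subsequent authors (Guo et al., 2025; Chen et al., 2026) study binary events, and show that two conditionally independent experts can be aggregated almost perfectly. Classifiers and language models have large outcome spaces, and to our knowledge the minimax regret in that setting has remained open. We determine it here for the logarithmic loss, up to an absolute additive constant. Earlier work is reviewed in Appendix A.

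### 1.1 Summary of Contributions

The upper bound rests on a tradeoff. Averaging the experts is costly only when their information is substantial and complementary. In that case their forecasts overlap very little, so a logarithmic pool gains from its small normalizing constant. The lower bound comes from information structures in which evidence for an outcome cannot be told apart from a larger prior on that outcome.

**Contributions.**

- **Sharp logarithmic regret:** We determine the minimax regret up to an additive constant, for every number of experts and outcomes.
- **An optimal pooling rule:** We give an explicit rule that attains this value, and prove that the classical pools do not.
- **Impossibility under bounded losses:** We show that the small Brier regret of the binary case disappears with many outcomes, already for two experts.
- **Rates for classification:** We find the exact order of the gap from one for two experts. We also show that the Brier and zero–one losses depend differently on the number of experts.

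## 2 Modeling Setup

Throughout, $n,K\ge2$, logarithms are natural, and $\Delta$ is the set of distributions on $[K]=\{1,\dots,K\}$.

**Definition 1 (Information structure).** An information structure consists of a prior $\mu\in\Delta$, an outcome $\omega\sim\mu$, and signals $S=(S_1,\dots,S_n)$ that are conditionally independent given $\omega$. The signal spaces are arbitrary. Expert $j$ reports $P_j=\Pr(\omega=\cdot\mid S_j)$. The Bayesian posterior is $P^*=\Pr(\omega=\cdot\mid S)$.

An *aggregator* is a measurable map $f:\Delta^n\to\Delta$. It may depend on $n$ and $K$, but not on the information structure. We write $f(x)$ for the probability that $f(P_1,\dots,P_n)$ assigns to $x$.

**Definition 2 (Minimax regret).** With the infimum over aggregators and the supremum over information structures, let

$$R_{\log}=\inf\sup\ \mathbb E\log\frac{P^*(\omega)}{f(\omega)},\qquad R_{\rm sq}=\inf\sup\ \mathbb E\|P^*-f\|_2^2,$$

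$$R_{01}=\inf\sup\ \mathbb E\big[\max_xP^*(x)-f(\omega)\big].$$

These are the excess logarithmic, Brier and zero–one losses. In the last case, the aggregator guesses an outcome drawn from $f$. The uniform forecast, which ignores the experts, has worst-case regrets $\log K$, $1-1/K$ and $1-1/K$, respectively.

The two classical aggregators are the *linear pool* $\sum_j\beta_jP_j$ and the *logarithmic pool*, which is proportional to $\prod_jP_j^{\beta_j}$. The weights are nonnegative. We require them to sum to one only for the linear pool, so that the product rule counts as a logarithmic pool. We set $0^0=1$. All proofs are in the appendices.

## 3 Pooling Under the Logarithmic Loss

Our aggregator uses both forms of pooling.

**Definition 3 (Mixed pairwise pool).** Let

$$A(x)=\frac1n\sum_jP_j(x),\qquad U(x)=\frac1{n(n-1)}\sum_{i\ne j}\sqrt{P_i(x)P_j(x)},\qquad Z=\sum_xU(x).$$

The mixed pairwise pool is $f^\circ=\frac12(A+U/Z)$. If $Z=0$, which has probability zero, set $f^\circ=A$.

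The distribution $U/Z$ is a mixture of the equal-weight logarithmic pools of all pairs, in which each pair is weighted by its overlap. For two experts, $f^\circ$ is the average of the equal-weight linear and logarithmic pools.

**Theorem 4 (Minimax logarithmic regret).** For all $n,K\ge2$,

$$-11\ \le\ R_{\log}-\left[\Big(1-\frac1n\Big)\log K-\log\Big(1+\frac{\log K}{n}\Big)\right]\ \le\ 8 .$$

The aggregator $f^\circ$ achieves the upper bound. The lower bound holds even for conditionally i.i.d. signals.

**Interpretation.** Arrange most outcomes in a square grid, and let one expert see the row and the other the column. Add some *decoy* outcomes, of total prior mass $\delta$, under which both signals are pure noise. Their priors can be chosen so that each expert rates a decoy exactly as highly as a grid point that fits its signal.

The true grid point is then hidden among about $\delta\sqrt K$ decoys, although the Bayesian posterior identifies it. The regret is about $(1-\delta)\log(\delta\sqrt K)$, and $\delta=1/\log K$ gives both terms of the theorem for $n=2$. To obtain a bound that is uniform in $n$, we must hide the decoys as well, which leads to the hierarchy in Appendix D.

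### 3.1 Limits of the Classical Pools

The linear pool achieves the leading term of Theorem 4. Neither classical pool achieves the second.

**Proposition 5 (Suboptimality of fixed pools).** Fix $n$ and a linear or logarithmic pool whose weights do not depend on $K$. For infinitely many $K$, its worst-case logarithmic regret exceeds $R_{\log}$ by at least $(1-1/n)\log\log K-O_n(1)$.

## 4 Pooling Under Bounded Losses

For $n=K=2$, the minimax Brier regret is about $0.045$ in our normalization, against $0.5$ for the uniform forecast (Arieli et al., 2018; Guo et al., 2025). This advantage vanishes as the outcome space grows.

**Theorem 6 (Brier regret).** For all $n,K\ge2$,

$$\tfrac1{32}K^{-1+1/n}\ \le\ 1-R_{\rm sq}\ \le\ \min\big\{17K^{-1+16/n},\ 30K^{-(n-1)/(2n)}\big\}.$$

An aggregator that only has to guess the outcome can exploit the *ranking* produced by the logarithmic pool. This changes the dependence on $n$.

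**Theorem 7 (Zero–one regret).** For all $n,K\ge2$,

$$\frac{K^{-1+1/(4\sqrt n)}}{7(1+\log K)}\ \le\ 1-R_{01}\ \le\ \min\big\{3K^{-1+17/\sqrt n},\ 15K^{-(n-1)/(2n)}\big\}.$$

### 4.1 Classifying with Two Experts

For two experts we obtain the exact exponent. The rule chooses uniformly among three guesses: the mode of $P_1$, the mode of $P_2$, and a uniformly random one of the $\lceil K^{1/4}\rceil$ outcomes with the largest product $P_1(x)P_2(x)$.

**Theorem 8 (Two-expert rate).** For $n=2$ and all $K\ge2$,

$$\tfrac1{768}K^{-1/4}\ \le\ 1-R_{01}\ \le\ 15K^{-1/4}.$$

**Scope of the results.** These are worst-case statements for an aggregator with no data about the prior. We have not optimized the constants, so the separation in Proposition 5 is asymptotic. Theorems 6 and 7 determine how the exponent of $K$ scales with $n$, but not its exact value for each $n$.

## 5 Conclusion

Without the prior, pooling $n$ conditionally independent forecasts can cost almost a $(1-1/n)$ fraction of the largest possible entropy of the outcome. The best worst-case improvement on this is $\log(1+(\log K)/n)$, up to an additive constant, and a mixture of linear and logarithmic pools obtains it. Under the Brier and zero–one losses, the guaranteed advantage over uniform guessing decays polynomially in $K$. Strong guarantees on large outcome spaces therefore require some knowledge of the prior, or assumptions beyond conditional independence.

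## Appendix A. Background

**Related Work.** Arieli et al. (2018) introduced the regret criterion used here. For two conditionally independent experts and a binary event, they proved a lower bound of $(5\sqrt5-11)/8\approx0.0225$ under the scalar square loss, which is half of our Brier loss. Guo et al. (2025) computed an aggregator with regret about $0.0226$. Chen et al. (2026) analyze log-odds pooling when the values of the underlying states are also unknown.

Arieli et al. also showed that nontrivial aggregation of a binary event becomes impossible as $n\to\infty$. Their proof uses a chain of structures in which different outcomes of neighboring structures produce identically distributed reports. The ladders of Appendix D extend that idea to many outcomes. Lin and Chen (2023) and Neyman and Roughgarden (2023) allow several outcomes, but their aggregators learn from data.

Genest and Zidek (1986) survey the classical pools, and Kittler et al. (1998) compare the sum and product rules for classifiers. The gain of a logarithmic pool from its normalizer appears in Heskes (1997). Lee et al. (2025) use two features of this pool that also appear below: its normalizer is small when the members concentrate on different outcomes, and its mass moves onto outcomes that all members share. The upper bound $(1-1/n)\log K$ follows from the standard subadditivity of mutual information for conditionally independent signals. For the logarithmic loss, our contributions are the second-order upper bound and the matching lower bound.

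**Summary of Appendices.** Appendix B collects basic identities. Appendices C and D prove the two halves of Theorem 4, and Appendix E proves Proposition 5. Appendices F and G prove Theorems 6–8.

## Appendix B. Basic Identities

Write

$$b=\frac{\log K}{n},\qquad G(x)=\prod_jP_j(x)^{1/n},\qquad \epsilon^*=1-\mathbb E\max_xP^*(x).$$

The AM–GM inequality gives $G\le U\le A$, and hence $Z\le1$. We use $y^\pm=\max\{\pm y,0\}$.

Let $\Pi$ be the product of the marginal laws of the signals. For $\mu(x)>0$, the law of $S_j$ given $\omega=x$ has density $P_j(x)/\mu(x)$ with respect to its marginal. Therefore $S$ has density $c=\sum_{x:\mu(x)>0}\mu(x)^{1-n}\prod_jP_j(x)$ with respect to $\Pi$. Bayes' rule gives, almost surely,

$$G(x)^n=c\,P^*(x)\,\mu(x)^{n-1}\qquad\text{for all }x.\tag{1}$$

At $x=\omega$, all factors in (1) are almost surely positive. For $t>0$,

$$\Pr[c<t]=\mathbb E_\Pi[c\,\mathbf 1\{c<t\}]\le t,\qquad \Pr[K\mu(\omega)<t]\le t.\tag{2}$$

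We also have

$$\epsilon^*\le1-\mathbb E\|P^*\|_2^2=\mathbb E[1-P^*(\omega)]\le2\epsilon^*,\qquad \Pr[P^*(\omega)<\tfrac12]\le2\epsilon^*.\tag{3}$$

The first part follows from $(\max P^*)^2\le\|P^*\|_2^2\le\max P^*$. For the second, condition on $S$. The probability is at most $1-\max P^*$ if $\max P^*\ge\frac12$, and at most $1\le2(1-\max P^*)$ otherwise.

We use the chain rule for mutual information and two further standard facts (Polyanskiy and Wu, 2025):

- The Donsker–Varadhan inequality: $\mathbb E_PX\le\mathrm{KL}(P\|Q)+\log\mathbb E_Qe^X$ for bounded $X$.
- The bound $I(X;Y)\le\mathbb E\,\mathrm{KL}(P_{Y\mid X}\|Q)$, valid for every law $Q$.

## Appendix C. Regret of the Mixed Pairwise Pool

Fix an information structure, and define

$$d=\mathbb E\log(K\mu(\omega)),\qquad h=-\mathbb E\log P^*(\omega),\qquad T=\mathbb E\log c,$$

$$F=\Big(1-\frac1n\Big)(d+h)+\frac Tn .$$

These quantities are finite and nonnegative. In particular, $T=\sum_jI(\omega;S_j)-I(\omega;S)$ is the divergence of the law of $S$ from $\Pi$. Taking logarithms in (1) gives

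$$\mathbb E\log\frac{P^*(\omega)}{G(\omega)}=\log K-b-F.\tag{4}$$

It remains to show that $f^\circ$ improves on $G$ when $F$ is small. Let $\xi_j=\log(P_j(\omega)/\mu(\omega))$, and let $\bar\xi$ be the average of the $\xi_j$. Call expert $j$ *weak* if $\xi_j\le b/4$. Let $\eta$ be the random fraction of weak experts, and put $\bar\eta=\mathbb E\eta$.

**Lemma 9 (Complementary forecasts have small overlap).** We have $\mathbb EZ\le\bar\eta+(32F+12)/b$.

*Proof.* Let $\mathcal H_j=\{x:P_j(x)>e^{b/4}\mu(x)\}$. This set depends only on $S_j$, and $\mu(\mathcal H_j)\le e^{-b/4}$. Fix $i\neq j$. Apply Cauchy–Schwarz on $\mathcal H_i$ and on $\mathcal H_j$, and AM–GM on the remaining outcomes:

$$\sum_x\sqrt{P_i(x)P_j(x)}\le\sqrt{P_j(\mathcal H_i)}+\sqrt{P_i(\mathcal H_j)}+\frac{P_i(\mathcal H_i^c)+P_j(\mathcal H_j^c)}2 .$$

Since $\mathbb EP_j(\mathcal H_j^c)=\Pr[\xi_j\le b/4]$, the last term contributes $\bar\eta$ after taking expectations and averaging over pairs.

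Let $X=\sqrt{P_j(\mathcal H_i)}\in[0,1]$. Under $\Pi$, the report $P_j$ has mean $\mu$ and is independent of $\mathcal H_i$. Thus $\mathbb E_\Pi X\le(\mathbb E\mu(\mathcal H_i))^{1/2}\le e^{-b/8}$. Convexity gives $e^{bX/8}\le1+Xe^{b/8}$, so $\mathbb E_\Pi e^{bX/8}\le2$. By Donsker–Varadhan,

$$\mathbb EX\le\frac8b\big(I(S_i;S_j)+\log2\big).$$

The same bound holds with $i$ and $j$ exchanged.

Now order the signals with $S_i$ first. By the chain rule, $T$ is the sum of the mutual informations between each signal and its predecessors. Hence $T\ge\sum_{j\ne i}I(S_i;S_j)$. The average of $I(S_i;S_j)$ over pairs is therefore at most $T/(n-1)\le2F$. The lemma follows because $16\log2<12$. ∎

**Lemma 10 (Gain from weak experts).** Let $V=\max\{A(\omega),U(\omega)/Z\}$ and $z=-\log(Z+1/b)$. Almost surely,

$$\log\frac V{G(\omega)}\ \ge\ z+\frac b{16}\big(\eta-\mathbf 1\{\bar\xi<b/2\}\big)-3 .$$

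*Proof.* Note that $z\le\log(1/Z)$ and $z\le\log b$. If $\bar\xi<b/2$, the claim follows from $U\ge G$ and $\eta\le1$.

Suppose that $\bar\xi\ge b/2$. If we remove $k<n$ weak experts, the average of the remaining $\xi_j$ exceeds $\bar\xi$ by at least $\frac k{n-k}\cdot\frac b4$.

If $\eta\le1/3$, remove all $k=\eta n$ weak experts. At least a fraction $1-2\eta\ge1/3$ of the ordered pairs remains. The ratio $U(\omega)/G(\omega)$ is the average of $\exp((\xi_i+\xi_j)/2-\bar\xi)$ over all pairs. Jensen's inequality on the remaining pairs gives $U(\omega)/G(\omega)\ge\frac13e^{\eta b/4}$. Hence $\log(V/G(\omega))\ge z+\eta b/4-\log3$.

If $\eta>1/3$, remove $k=\lceil n/3\rceil\le n/2$ weak experts. The ratio $A(\omega)/G(\omega)$ is the average of $e^{\xi_j-\bar\xi}$, so Jensen's inequality gives $A(\omega)/G(\omega)\ge\frac12e^{b/8}$. Since $b/16\ge\log b+1-\log16$,

$$\log\frac V{G(\omega)}\ge\frac b8-\log2\ge\log b+\frac b{16}-3\ge z+\frac{\eta b}{16}-3 .\qquad∎$$

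*Proof of the upper bound in Theorem 4.* By (1),

$$n(b-\bar\xi)=\log(K\mu(\omega))-\log P^*(\omega)-\log c .$$

Integrating the tails in (2) gives $\mathbb E(\log c)^-\le1$ and $\mathbb E(\log K\mu(\omega))^-\le1$. Thus

$$\mathbb E(b-\bar\xi)^+\le\frac{d+h+2}n\le F+1,$$

and Markov's inequality gives $\Pr[\bar\xi<b/2]\le2(F+1)/b$.

Put $y=b\bar\eta+32F+13$. Lemma 9 and Jensen's inequality give $\mathbb Ez\ge\log b-\log y$. Since $f^\circ(\omega)\ge V/2$, Lemma 10 yields

$$\begin{aligned}F+\mathbb E\log\frac{f^\circ(\omega)}{G(\omega)}&\ge\log b-\log y+\frac78F+\frac{b\bar\eta}{16}-\frac18-3-\log2\\&\ge\log b-\log y+\frac{y-13}{40}-\frac18-3-\log2\\&\ge\log b-7 .\end{aligned}$$

The last step uses $y/40-\log y\ge1-\log40$.

By (4), the regret of $f^\circ$ is at most $\log K-b-\log b+7$. For $b\ge1$, this is at most $\log K-b-\log(1+b)+8$. For $b<1$, the inequality $f^\circ\ge G$ and (4) bound the regret by $\log K-b$, which also suffices. ∎

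## Appendix D. Hiding Evidence in the Prior

### D.1 Ladders of Information Structures

**Definition 11 (Ladder).** A ladder is a sequence of laws $\nu_0,\nu_1,\dots$ on $[0,\infty)$, with finite means $m_\ell\ge m_0>0$, such that $\nu_{\ell+1}(dy)=y\,\nu_\ell(dy)/m_\ell$.

Each vector of levels $\lambda\in\{0,1,\dots\}^K$ defines an information structure. Its prior is $\mu_\lambda(x)\propto m_{\lambda_x}$. The signal of expert $j$ is $S_j=(Y_{j,x})_{x\in[K]}$. Given $\omega$, all entries of all signals are independent, with

$$Y_{j,x}\sim\nu_{\kappa_x},\qquad\kappa_x=\lambda_x+\mathbf 1\{x=\omega\}.$$

Relative to $\bigotimes_x\nu_{\lambda_x}$, the likelihood of $S_j$ under outcome $x$ is $Y_{j,x}/m_{\lambda_x}$. Therefore

$$P_j(x)=\frac{Y_{j,x}}{\sum_{x'}Y_{j,x'}},\qquad P^*(x)\propto m_{\lambda_x}\Lambda_x,\qquad\text{where }\Lambda_x=\prod_j\frac{Y_{j,x}}{m_{\lambda_x}}.\tag{5}$$

In particular, the map from signals to reports does not depend on $\lambda$.

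We now randomize the structure. For $q\in(0,1)$, set

$$\delta_\ell=(1-q)q^\ell,\qquad\frac1{\bar m}=\sum_\ell\frac{\delta_\ell}{m_\ell},\qquad\pi_\ell=\frac{\bar m\,\delta_\ell}{m_\ell}.$$

Then $\pi$ is a distribution, $\sum_\ell\pi_\ell m_\ell=\bar m$, and $m_0\le\bar m\le m_0/(1-q)$.

Draw $\omega$ uniformly, draw $\lambda_\omega\sim\delta$, and draw the other levels independently from $\pi$. The pair $(\lambda,\omega)$ has probability $\frac{m_{\lambda_\omega}}{K\bar m}\prod_x\pi_{\lambda_x}$, so $\omega\sim\mu_\lambda$ given $\lambda$. This experiment is thus a mixture of information structures. The expected regret of an aggregator in it is a lower bound on that aggregator's worst-case regret.

Given $\omega$, the vector $\kappa$ has density $w(\kappa_\omega)$ with respect to $\pi^{\otimes K}$, where

$$w(0)=0,\qquad w(\ell+1)=\frac{\delta_\ell}{\pi_{\ell+1}}\le\frac{m_{\ell+1}}{q\,m_0}.\tag{6}$$

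**Lemma 12 (Limits on the aggregator).** In this experiment, every aggregator satisfies:

- (a) $-\mathbb E\log f(\omega)\ge\log K-\mathbb E\log w(\kappa_\omega)$.
- (b) $\mathbb E[2f(\omega)-\|f\|_2^2]\le4\,\mathbb Ew(\kappa_\omega)/K$.
- (c) $\mathbb Ef(\omega)\le t/K+\Pr[w(\kappa_\omega)>t]$ for every $t>0$.

*Proof.* The law of $S$ given $(\lambda,\omega)$ depends only on $\kappa$. By (5), the forecast $f$ is therefore independent of $\omega$ given $\kappa$. Write $\mathbb E_0$ for expectation under $\kappa\sim\pi^{\otimes K}$.

(a) The expected loss is at least $H(\omega\mid\kappa)=\log K-I(\omega;\kappa)$. Comparing with $\pi^{\otimes K}$ gives $I(\omega;\kappa)\le\mathbb E\log w(\kappa_\omega)$.

(b) Let $W=\sum_xw(\kappa_x)$. The vector $\kappa$ has density $W/K$, and the law of $\omega$ given $\kappa$ is $\bar P(x)=w(\kappa_x)/W$. The left side equals $\mathbb E[2\langle f,\bar P\rangle-\|f\|_2^2]$, which is at most

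$$\mathbb E\|\bar P\|_2^2=\mathbb E_0\left[\frac{\sum_xw(\kappa_x)^2}{KW}\right],$$

with $0/0=0$. Put $v=\mathbb E_0w(\kappa_1)^2=\mathbb Ew(\kappa_\omega)$. The event $W\ge K/2$ contributes at most $2v/K$. On its complement the integrand is at most $W/K\le1/2$. Since $\mathbb E_0W=K$, Chebyshev's inequality bounds the probability of the complement by $4v/K$. The total is at most $4v/K$.

(c) Let $\bar f=\mathbb E[f\mid\kappa]$. Then

$$\mathbb E\big[f(\omega)\mathbf 1\{w(\kappa_\omega)\le t\}\big]=\frac1K\,\mathbb E_0\sum_x\bar f(x)\,w(\kappa_x)\mathbf 1\{w(\kappa_x)\le t\}\le\frac tK .\qquad∎$$

### D.2 A Ladder for the Logarithmic Loss

*Proof of the lower bound in Theorem 4.* Let $r=e^{4(b+1)}$ and $q=1/(b+2)$.

**The ladder.** For $\ell\ge1$, let $\nu_\ell$ be the law of $r^{\ell-2+u}$, where the integer $u\ge2-\ell$ has probability

$$\frac{r^{-u(u-1)/2}}{\Theta_\ell},\qquad\Theta_\ell=\sum_{u\ge2-\ell}r^{-u(u-1)/2}.$$

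With $u'=u-1$, we have $r^{\ell-2+u}\,r^{-u(u-1)/2}=r^{\ell-1}r^{-u'(u'-1)/2}$. This proves the ladder relation for $\ell\ge1$, with $m_\ell=r^{\ell-1}\Theta_{\ell+1}/\Theta_\ell$.

The weights are symmetric under $u\mapsto1-u$, so $\Theta_1$ is half of their sum over all integers. Since $\Theta_\ell$ increases with $\ell$,

$$r^{\ell-1}\le m_\ell\le2r^{\ell-1}\qquad(\ell\ge1).$$

The law $\nu_1$ is supported on $[1,\infty)$. We can therefore define $\nu_0(dy)=e^{-b}\nu_1(dy)/y$ on $y>0$ and place the remaining mass at zero. This completes the ladder, with $m_0=e^{-b}$.

**The aggregator's loss.** We have $\mathbb E\lambda_\omega=q/(1-q)=1/(b+1)$. By (6),

$$\mathbb E\log w(\kappa_\omega)\le\log\frac2{q\,m_0}+\mathbb E\lambda_\omega\cdot\log r=b+\log(b+2)+\log2+4.\tag{7}$$

**The Bayesian loss.** Condition on $\omega$, $\lambda_\omega$ and $(Y_{j,\omega})_j$. For each $x\ne\omega$, the weight $m_{\lambda_x}\Lambda_x$ has conditional mean $\bar m\le2m_0\le2m_{\lambda_\omega}$. By (5) and Jensen's inequality,

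$$-\mathbb E\log P^*(\omega)\le\mathbb E\log\Big(1+\frac{2K}{\Lambda_\omega}\Big)\le\log3+\mathbb EX^-,\qquad X=\sum_j\Big(\log\frac{Y_{j,\omega}}{m_{\lambda_\omega}}-b\Big).$$

If $\lambda_\omega=0$, then every $Y_{j,\omega}\ge1$, so $X\ge0$.

Now condition on $\lambda_\omega=\ell\ge1$. Each $Y_{j,\omega}$ equals $r^{\ell-1+u}$ for an independent copy of $u\ge1-\ell$. The weights of $u$ are symmetric about $1/2$ and are truncated only from below, so $\mathbb Eu\ge1/2$. Since $\Theta_{\ell+1}\ge2$ and $r\ge e^4$,

$$\operatorname{Var}u\le\mathbb E(u-\tfrac12)^2\le\sum_{k\ge1}(k-\tfrac12)^2r^{-k(k-1)/2}\le1 .$$

The conditional mean of $X$ is thus at least $n(\frac12\log r-\log2-b)\ge n(b+1)$. Its conditional variance is at most $16n(b+1)^2$. For $m>0$ we have $x^-\le(x-m)^2/(4m)$, so $\mathbb E[X^-\mid\lambda_\omega=\ell]\le4(b+1)$. As $\Pr[\lambda_\omega\ge1]=q$,

$$-\mathbb E\log P^*(\omega)\le\log3+4.\tag{8}$$

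**Combining the bounds.** Lemma 12(a), (7) and (8) give

$$R_{\log}\ge\log K-b-\log(b+2)-\log6-8\ge\log K-b-\log(1+b)-11 .\qquad∎$$

## Appendix E. Counterexamples for the Classical Pools

*Proof of Proposition 5.* For fixed $n$, Theorem 4 gives $R_{\log}=(1-1/n)\log K-\log\log K+O_n(1)$. Take $K\ge3$ and $\delta=1/\log K$.

**Linear pools.** Let $\omega$ be uniform on $[B]^n$, with $K=B^n$, and let expert $j$ see coordinate $j$. Every linear pool gives $\omega$ probability $B^{1-n}$, while $P^*(\omega)=1$. The regret is $(1-1/n)\log K$.

**Logarithmic pools with $\sum_j\beta_j\le1$.** Some expert has weight $\beta\le1/n$. Take the uniform prior and give the other experts no information. Show this expert $\omega$ with probability $1-\delta$, and an independent uniform outcome otherwise.

Then $f\propto(P^*)^\beta$ and $\sum_xP^*(x)^\beta\ge K(\delta/K)^\beta$. The entropy of $P^*$ is at most $\delta\log K+\log2<2$. Hence the regret is at least

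$$(1-\beta)(\log K-2)+\beta\log\delta\ \ge\ \Big(1-\frac1n\Big)\log K-\frac1n\log\log K-2 .$$

**Logarithmic pools with $s=\sum_j\beta_j>1$.** Add to the grid $[B]^n$ one outcome of prior mass $\delta$, under which the signals are independent and uniform. Thus $K=B^n+1$. Every expert gives this outcome probability $\delta$, and gives each grid point probability at most $B^{1-n}$.

When $\omega$ is a grid point, it follows that $f(\omega)\le(\delta B^{n-1})^{-s}$. The posterior $P^*$ is supported on two outcomes. The regret is therefore at least

$$(1-\delta)\,s\log(\delta B^{n-1})-\log2=(s-o(1))\Big(1-\frac1n\Big)\log K.\qquad∎$$

## Appendix F. Hard Structures for Bounded Losses

This appendix proves the upper bounds on $1-R_{\rm sq}$ and $1-R_{01}$ in Theorems 6–8. The Brier regret of $f$ equals $\mathbb E\|P^*\|_2^2-\mathbb E[2f(\omega)-\|f\|_2^2]$. Its zero–one regret equals $1-\epsilon^*-\mathbb Ef(\omega)$.

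### F.1 A Code with Decoys

Let $B=\lceil K^{1/n}\rceil$ and $M=\lfloor K/(2B)\rfloor$. If $M=0$, then $K^{1-1/n}<4$, and the bounds involving $K^{-(n-1)/(2n)}$ are trivial. Otherwise $K^{1-1/n}/8\le M\le B^{n-1}$.

Let $\mathcal C\subseteq\mathbb Z_B^n$ be a union of $M$ cosets of the diagonal subgroup. In each coordinate, each symbol occurs in exactly $M$ codewords. Add $D=\lceil\sqrt M\rceil$ decoys, and label these $BM+D\le K$ outcomes by a uniformly random injection into $[K]$.

Give prior weight $1$ to each codeword, $B$ to each decoy, and $0$ to unused labels. Under a codeword, expert $j$ sees its $j$-th symbol. Under a decoy, the signals are independent and uniform. Each report is then uniform on the $D$ decoys together with the $M$ codewords that fit the signal.

A decoy occurs with probability $D/(M+D)\le2/\sqrt M$. A Bayesian who guesses the codeword $S$ whenever $S\in\mathcal C$ errs only on decoys, so $\epsilon^*\le2/\sqrt M$.

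Suppose that the outcome is a given codeword. Condition on the labels of all other codewords, and on the set of $D+1$ labels carried by this codeword and the decoys. The reports are now determined, while the true label is uniform on that set. Averaging over the labeling,

$$\mathbb Ef(\omega)\le\frac2{\sqrt M}+\frac1{D+1}\le\frac3{\sqrt M}.$$

Thus $1-R_{01}\le5/\sqrt M$. By (3), also $1-R_{\rm sq}\le10/\sqrt M$. These are at most $15K^{-(n-1)/(2n)}$ and $30K^{-(n-1)/(2n)}$, respectively. ∎

### F.2 A Lognormal Ladder

Let $\sigma^2=8b$, and let $\nu_\ell$ be the law of $e^N$ for $N\sim\mathcal N(\ell\sigma^2,\sigma^2)$. This is a ladder with $m_\ell/m_0=e^{\ell\sigma^2}$.

Fix $\lambda$. The laws of $S$ under two different outcomes differ in $2n$ independent entries. In each such entry, the Bhattacharyya coefficient $\int\sqrt{d\nu_\ell\,d\nu_{\ell+1}}$ equals $e^{-\sigma^2/8}$. The coefficient of the two joint laws is therefore $K^{-2}$, and

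$$\epsilon^*\le1-\mathbb E\|P^*\|_2^2\le\sum_{x\ne x'}\mathbb E\sqrt{P^*(x)P^*(x')}=K^{-2}\sum_{x\ne x'}\sqrt{\mu_\lambda(x)\mu_\lambda(x')}\le\frac1K .$$

For the Brier loss, take $q=e^{-\sigma^2}/2$. By (6),

$$\mathbb Ew(\kappa_\omega)\le\sum_{\ell\ge0}q^{\ell-1}e^{(\ell+1)\sigma^2}=4K^{16/n}.$$

Lemma 12(b) gives $1-R_{\rm sq}\le17K^{-1+16/n}$.

For the zero–one loss, take $L=\lceil\sqrt n\rceil$, $q=K^{-1/L}$ and $t=K^{8L/n+1/L}\le K^{17/\sqrt n}$. By (6), the event $w(\kappa_\omega)>t$ requires $\lambda_\omega\ge L$, which has probability $q^L=1/K$. Lemma 12(c) gives $1-R_{01}\le(2+t)/K\le3K^{-1+17/\sqrt n}$. ∎

## Appendix G. Aggregators for Bounded Losses

It remains to prove the lower bounds on $1-R_{\rm sq}$ and $1-R_{01}$. Fix an information structure, and define the event

$$\mathcal T=\big\{P^*(\omega)\ge\tfrac12,\ \ c\ge\tfrac18,\ \ \mu(\omega)\ge\tfrac1{8K}\big\}.$$

By (2) and (3), $\Pr[\mathcal T]\ge1/2$ whenever $\epsilon^*\le1/8$. By (1),

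$$G(\omega)\ge\tfrac1{16}K^{-1+1/n}\quad\text{on }\mathcal T.\tag{9}$$

### G.1 The Brier Loss

*Completion of the proof of Theorem 6.* Use the linear pool $A$. Since $P_j=\mathbb E[P^*\mid S_j]$ and $\mathbb E\|P_j\|_2^2=\mathbb EP_j(\omega)$, convexity and (3) give

$$\mathbb E\|P^*-A\|_2^2\le\mathbb E\|P^*\|_2^2-\frac1n\sum_j\mathbb E\|P_j\|_2^2\le1-\epsilon^*-\mathbb EA(\omega).$$

If $\epsilon^*>1/8$, we are done. Otherwise, $A\ge G$ and (9) give $\mathbb EA(\omega)\ge K^{-1+1/n}/32$. ∎

### G.2 The Zero–One Loss

*Completion of the proof of Theorem 7.* Rank the outcomes by decreasing $G$, breaking ties by label. Guess the $k$-th outcome with probability $1/(kH_K)$, where $H_K=\sum_{k\le K}1/k\le1+\log K$.

Let $\rho$ be the rank of $\omega$, and put $\gamma=\epsilon^*+\mathbb E[1/\rho]$. The regret is at most $1-\gamma/H_K$. It therefore suffices to prove that $\gamma\ge K^{-1+1/(4\sqrt n)}/7$.

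Set $\alpha=K^{1/(2n)}$, $\theta_\ell=\alpha^\ell/(2K)$ and $p_\ell=\Pr[\mu(\omega)\ge\theta_\ell]$. Then $p_0\ge1/2$, and $p_\ell=0$ for large $\ell$.

By (3), the event $\{\mu(\omega)\ge\theta_\ell,\ P^*(\omega)\ge1/2\}$ has probability at least $p_\ell-2\gamma$. On this event, consider any $x$ with $G(x)\ge G(\omega)$ and $\mu(x)<\theta_{\ell+1}$. By (1),

$$P^*(x)\ge P^*(\omega)\,\alpha^{1-n}\ge\frac1{2\sqrt K},$$

so there are at most $2\sqrt K$ such outcomes. At most $p_{\ell+1}/\theta_{\ell+1}$ outcomes have $\mu(x)\ge\theta_{\ell+1}$. Hence $\rho\le2\sqrt K+p_{\ell+1}/\theta_{\ell+1}$ on the event. Since $\mathbb E[1/\rho]\le\gamma$,

$$p_\ell-2\gamma\le\gamma\big(2\sqrt K+p_{\ell+1}/\theta_{\ell+1}\big).$$

With $v=4K\gamma$, this implies $p_\ell\le v/\sqrt K+v\,p_{\ell+1}/(2\alpha^{\ell+1})$. Iterating from $\ell=0$ gives

$$\frac12\le\frac v{\sqrt K}\sum_{\ell\ge0}2^{-\ell}v^\ell\alpha^{-\ell(\ell+1)/2}.$$

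If $v>K^{1/(4\sqrt n)}$, we are done. Otherwise $v\le K^{1/4}$, and

$$v^\ell\alpha^{-\ell^2/2}\le K^{\ell/(4\sqrt n)-\ell^2/(4n)}\le K^{1/16}.$$

It follows that $1/2\le2K^{-3/16}$, and so $K^{1/4}<7$. In this case the trivial bound $\gamma\ge1/K$ suffices. ∎

### G.3 The Zero–One Loss with Two Experts

Let $n=2$, and let $a_j=\mathbb E\max_xP_j(x)$ be the accuracy of expert $j$ alone.

**Lemma 13 (Overlap with the prior).** We have $\mathbb E\sum_x\min\{P_1(x),\mu(x)\}\le\epsilon^*+a_2$. The same holds with the experts exchanged.

*Proof.* Let $\phi(S_1,S_2)$ be a Bayes-optimal guess, and put $r_x(s)=\Pr[\phi(s,S_2)=x\mid\omega=x]$. For each fixed $s$, the guess $\phi(s,S_2)$ uses only $S_2$. Therefore $\sum_x\mu(x)r_x(s)\le a_2$.

Conditional independence gives $\mathbb E\sum_xP_1(x)(1-r_x(S_1))=\epsilon^*$. The claim follows by summing the inequality

$$\min\{P_1(x),\mu(x)\}\le\mu(x)\,r_x(S_1)+P_1(x)\,(1-r_x(S_1))$$

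over $x$ and taking expectations. ∎

*Completion of the proof of Theorem 8.* Use the rule of Section 4.1. Let $N=\lceil K^{1/4}\rceil$ and $g=\epsilon^*+a_1+a_2$, and let $\rho$ be the rank of $\omega$ under $G$. Then

$$\epsilon^*+\mathbb Ef(\omega)\ge\frac g3+\frac{\Pr[\rho\le N]}{3N}.\tag{10}$$

If $g\ge K^{-1/4}/256$, we are done. Assume otherwise, so that $\Pr[\mathcal T]\ge1/2$.

Let $\tau=K^{-1/2}/16$, and call $x\ne\omega$ a *rival* if $G(x)\ge G(\omega)$. On $\mathcal T$, equations (1) and (9) show that each rival satisfies

$$P^*(x)\mu(x)\ge P^*(\omega)\mu(\omega)\ge\tau^2\qquad\text{and}\qquad\max_jP_j(x)\ge\tau .$$

If $\mu(x)<\tau$, then $P^*(x)\ge\tau$. If $\mu(x)\ge\tau$, then $\min\{P_j(x),\mu(x)\}\ge\tau$ for some $j$. On $\mathcal T$, the number of rivals is therefore at most $J/\tau$, where

$$J=1-P^*(\omega)+\sum_{j=1}^2\sum_x\min\{P_j(x),\mu(x)\}.$$

By (3) and Lemma 13, $\mathbb EJ\le4g$. Markov's inequality gives

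$$\Pr[\mathcal T\text{ and }\rho>N]\le\frac{4g}{\tau N}\le64\,gK^{1/4}\le\frac14 .$$

Thus $\Pr[\rho\le N]\ge1/4$, and the right side of (10) is at least $1/(12N)\ge K^{-1/4}/24$. ∎
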